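\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,paralist,times}
\usepackage[round]{natbib}
\usepackage[left=0.875in,right=0.875in,top=1in,bottom=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\tw}{\widetilde{\mathbf{w}}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cub}{\mathsf{C}}
\newcommand{\slow}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}

\title{\rule{\linewidth}{1.5pt}\\ \textbf{There Is Always a Mirror: Every Riemannian Gradient Flow Is a Limit of Mirror Descent}\\ \rule[8pt]{\linewidth}{1pt}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every smooth Riemannian metric on $\R^d$ becomes the Hessian of a convex potential after a global change of parameters of class $C^{1,\alpha}$, for any $\alpha<1/2$ and in any dimension. Every Riemannian Gradient Flow on $\R^d$ is therefore the small-stepsize limit of \emph{classical} Mirror Descent, with a link function and a dual. For smooth changes of parameters this is known to be false when $d\ge3$. We show that it is already false for $\alpha>2/3$.
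\end{abstract}

\section{Introduction}

Mirror Descent \citep{ny,bt} takes its geometry from a convex potential. As its stepsize vanishes, it follows the gradient flow of the Riemannian metric given by the Hessian of that potential. \citet{gws} used this relationship to define a ``mirrorless'' method for an arbitrary metric. They then asked whether every metric is a Hessian in suitable coordinates, so that its flow comes from classical Mirror Descent after all. The same question, phrased as the existence of a dually flat structure, is a basic problem of information geometry \citep{fmu,an}. The accepted answer is no: for $d\ge3$ a generic metric is not Hessian, even locally \citep{aa}.

That answer concerns smooth coordinates. To define Mirror Descent and its limiting flow, however, one only needs a $C^1$ change of parameters and a $C^2$ potential. In this paper we show that at this level of regularity the answer is \emph{yes}. Every smooth metric on $\R^d$ is exactly, and globally, a Hessian. The Jacobian of the change of parameters can be taken H\"older continuous with any exponent $\alpha<1/2$, regardless of the dimension. The change of parameters can also be taken uniformly close to the identity, and we determine which potentials can be approached in this way (Section~\ref{sec:exist}).

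We then ask where the obstruction sets in. For every $d\ge3$ and $\alpha>2/3$ we find metrics that are not Hessian in any $C^{1,\alpha}$ coordinates, and for $d\ge4$ these metrics are generic (Section~\ref{sec:rigid}). Hessian geometry thus has the same dichotomy between flexibility and rigidity as the isometric embeddings of \citet{nash} and \citet{kuiper}.

\subsection{Background: Mirror Descent and Riemannian Gradient Flow}

Throughout, $d\ge2$, ``smooth'' means $C^\infty$, and H\"older conditions are local. A \emph{metric} is a smooth field $H(\w)$ of positive definite matrices on $\R^d$. The Riemannian Gradient Flow of a smooth objective $F$ is
\begin{equation}\label{eq:gf}\tag{GF}
\dot\w(t)=-H(\w(t))^{-1}\nabla F(\w(t)).
\end{equation}
Mirror Descent on an objective $\widetilde F$, with potential $\psi$ and stepsize $\eta$, is the iteration
\begin{equation}\label{eq:md}\tag{MD}
\nabla\psi(\tw^{(k+1)})=\nabla\psi(\tw^{(k)})-\eta\nabla\widetilde F(\tw^{(k)}).
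\end{equation}
It is defined for all stepsizes if the link $\nabla\psi$ is a bijection of $\R^d$. Its continuous counterpart is the \emph{mirror flow} $\frac{\dd}{\dd t}\nabla\psi(\tw)=-\nabla\widetilde F(\tw)$.

\subsection{Background: Hessian Charts}

We write $\Phi^*G=\nabla\Phi^\top G(\Phi)\nabla\Phi$ for the pullback of a matrix field $G$ by a map $\Phi$ with Jacobian $\nabla\Phi$. A \emph{Hessian chart} for $H$ on an open set $U$ consists of a $C^1$ diffeomorphism $\phi$ from $U$ onto an open subset of $\R^d$ and a $C^2$ function $\psi$ on $\phi(U)$ such that
\begin{equation}\label{eq:chart}
\nabla\phi(\w)^\top\,\nabla^2\psi(\phi(\w))\,\nabla\phi(\w)=H(\w)\qquad\text{for all }\w\in U.
\end{equation}
Equivalently, $\Psi=\phi^{-1}$ satisfies $\Psi^*H=\nabla^2\psi$. The chart is \emph{of class $C^{1,\alpha}$} if $\phi$ is, in which case $\psi$ is $C^{2,\alpha}$. It is \emph{global} if $U=\R^d$ and both $\phi$ and $\nabla\psi$ are diffeomorphisms of $\R^d$. Note that \eqref{eq:chart} imposes $d(d+1)/2$ equations on only $d+1$ unknown functions.

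We will use the following standard fact several times. A $C^1$ map of $\R^d$ with invertible Jacobian that stays at bounded distance from the identity is proper, and hence is a diffeomorphism.

\section{Finding a Potential for Any Metric}\label{sec:exist}

We start from a potential whose Hessian is too large and make the parametrization oscillate. In the Euclidean case, a displacement by a gradient changes the metric according to
\begin{equation}\label{eq:idea}
(\id+\nabla p)^*I=I+2\nabla^2p+(\nabla^2p)^2 .
\end{equation}
The linear term is a Hessian, so it can be absorbed into the potential. The quadratic term is positive semidefinite, and its average narrows the gap between the metric and the Hessian. We use this mechanism twice, first crudely and then with control on derivatives.

\subsection{An Approximate Potential}

\begin{lemma}\label{lem:crude}
Let $g$ be a metric, let $\bar\psi$ be smooth with $\nabla^2\bar\psi\succ g$, and let $0<\varepsilon<1$. There are a smooth diffeomorphism $\Psi$ of $\R^d$ and a smooth function $\psi$ such that, everywhere,
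\[
|\Psi-\id|\le\varepsilon,\qquad|\psi-\bar\psi|\le\varepsilon,\qquad(1-\varepsilon)\Psi^*g\preceq\nabla^2\psi\preceq(1+\varepsilon)\Psi^*g .
\]
\end{lemma}

\begin{proof}
We first remove a gap of rank one. Let $\psi,\vartheta,a$ be smooth, with $a$ compactly supported and $\zeta=\nabla\vartheta$ nowhere zero, and suppose $G=\nabla^2\psi-a^2\zeta\zeta^\top\succ0$. Put
\[
m=\zeta^\top G^{-1}\zeta,\qquad\rho=a\sqrt{\frac{m}{2+ma^2}}\in(-1,1),\qquad\gamma(y,s)=2\sum_{k\ge1}\rho(y)^k\cos ks .
\]
Then $1+\gamma$ is a Poisson kernel, so it is positive. Over a period in $s$, the mean of $\gamma$ is zero and the mean of $\gamma^2$ is $2\rho^2/(1-\rho^2)=ma^2$. Hence there are smooth $\gamma_1,\gamma_2$, periodic in $s$ and vanishing where $a=0$, with $\partial_s\gamma_1=\gamma$ and $\partial_s^2\gamma_2=(2\gamma+\gamma^2)/m-a^2$. Evaluate these at $s=\lambda\vartheta(y)$ and set
\[
\Phi=\id+\frac{\gamma_1}{\lambda m}\,G^{-1}\zeta,\qquad\psi'=\psi+\frac{\gamma_2}{\lambda^2}.
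\]
As $\lambda\to\infty$ we have $\nabla\Phi=I+\frac\gamma mG^{-1}\zeta\zeta^\top+O(1/\lambda)$, with determinant $1+\gamma+O(1/\lambda)$. So for large $\lambda$ the map $\Phi$ is a diffeomorphism whose inverse Jacobian is bounded uniformly in $\lambda$, and
\begin{equation}\label{eq:step}
\Phi^*G=G+\frac{2\gamma+\gamma^2}{m}\zeta\zeta^\top+O(1/\lambda)=\nabla^2\psi'+O(1/\lambda).
\end{equation}
The errors vanish outside the support of $a$.

Next, following \citet{nash}, write $\nabla^2\bar\psi-g=\sum_{k\ge1}a_k^2\xi_k\xi_k^\top$, with constant vectors $\xi_k\ne0$ and smooth $a_k$ whose supports are compact and locally finite. This is possible because all matrices near a given positive definite one are positive combinations, with affine coefficients, of finitely many fixed $\xi\xi^\top$. One patches these with a partition of unity made of squares.

Starting from $(\Psi_0,\psi_0)=(\id,\bar\psi)$, we construct $(\Psi_k,\psi_k)$ such that
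\[
\nabla^2\psi_k=\Psi_k^*\Big(g+\sum_{l>k}a_l^2\xi_l\xi_l^\top+\sum_{l\le k}R_l\Big),\qquad\pm R_l\preceq2^{-l}\varepsilon g .
\]
To pass from $k-1$ to $k$, apply the rank-one step to $\psi_{k-1}$ with $a=a_k\circ\Psi_{k-1}$ and $\vartheta=\xi_k^\top\Psi_{k-1}$. The corresponding $G$ is at least $(1-\varepsilon)\Psi_{k-1}^*g\succ0$. Set $\Psi_k=\Psi_{k-1}\circ\Phi$ and $\psi_k=\psi'$. By \eqref{eq:step}, a large $\lambda$ gives the bound on $R_k$, and it also makes $|\Psi_k-\Psi_{k-1}|$ and $|\psi_k-\psi_{k-1}|$ at most $2^{-k}\varepsilon$. Step $k$ changes nothing at distance more than $1$ from the support of $a_k$. The sequence is therefore eventually constant on every compact set, and its limit has the stated properties.
\end{proof}

\subsection{Correcting the Error}

Lemma~\ref{lem:crude} adds one wave at a time, each much faster than the previous one. Iterating it would give a H\"older exponent that deteriorates with the dimension. We instead add all waves \emph{at once}, at comparable frequencies of order $\sigma$.

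By \eqref{eq:idea}, waves in orthogonal directions do not interact to leading order. On their own they only correct the diagonal of the error, so we tilt them by an angle $1/\sigma$. This corrects off-diagonal entries too, provided they are $\sigma$ times smaller than the diagonal ones. The key point is that the new error has the same shape: its relative size is $1/\sigma$ on the diagonal and $1/\sigma^2$ off it. We record this shape with the norm
\[
\|T\|_\sigma=\max_J\ \sigma^{\#J-1}|T_J|,
\]
for arrays $T$ with two or three indices, where $\#J$ is the number of \emph{distinct} indices in the tuple $J$. Given an integer $n\ge3$, a large $\mu$ and a small $\delta>0$, our parameters are
\[
\sigma=\mu^n,\qquad N=3n,\qquad\Lambda=\sigma\mu,\qquad\delta'=\delta\mu^2/\sigma .
\]

Since nothing is uniform on $\R^d$, we measure sizes in coordinates adapted to each point. Given invertible matrices $A(z)$ and radii $r(z)>0$, the \emph{coordinates centered at $z$} are $x=A(z)(y-z)/r(z)$. With $A=A(z)$ and $r=r(z)$, we represent a function $\psi$, a covector field $v$, a vector field $W$ and a symmetric matrix field $G$ in these coordinates by
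\[
\psi/r^2,\qquad A^{-\top}v/r,\qquad AW/r,\qquad A^{-\top}GA^{-1}.
\]
These rules commute with gradients, Hessians and pullbacks. We call $(A,r)$ \emph{admissible} if, for every $z$ and every $y$ with $|x|\le10$,
\[
|A(y)A(z)^{-1}-I|\le\sigma^{-3}\qquad\text{and}\qquad|r(y)/r(z)-1|\le\sigma^{-3}.
\]
Here $|\cdot|$ is the operator norm on matrices. If $(A,r)$ is admissible, so is $(A,r/\Lambda)$.

Let $G$ be a metric, let $\psi$ be smooth, and put $E=\nabla^2\psi-(1+\delta)G$. We call $(G,\psi)$ \emph{$\delta$-good} for $(A,r)$ if the following hold at the center of each of these coordinate systems:
\begin{align}
|G-I|&\le\sigma^{-2}-\delta^{1/3},\label{eq:g1}\\
\|\partial^\beta\nabla G\|_\sigma&\le\delta^{1/2}\sigma\mu^{-|\beta|}&&\text{for }|\beta|\le N+1,\label{eq:g2}\\
\|\partial^\beta E\|_\sigma&\le\delta\mu^{-1-|\beta|}&&\text{for }|\beta|\le N.\label{eq:g3}
\end{align}
Here $\nabla G$ is the three-index array $\partial_sG_{kl}$, and $\partial^\beta$ acts entrywise.

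\begin{lemma}\label{lem:stage}
Let $\mu$ be large enough in terms of $d,n$, and let $\delta$ be small enough in terms of $d,n,\mu$. Suppose $(G,\psi)$ is $\delta$-good for an admissible $(A,r)$. Then there are a smooth vector field $W$ and a smooth function $p$ such that
\[
G'=(\id+W)^*G,\qquad\psi'=\psi+2p
\]
is $\delta'$-good for $(A,r/\Lambda)$. At the center of each coordinate system of $(A,r)$,
\[
|p|+|W|+|\nabla W|+|\nabla^2W|\le C_\mu\delta^{1/2},
\]
where $C_\mu$ depends only on $d,n,\mu$.
\end{lemma}

The proof is in Appendix~\ref{app:stage}.

\subsection{An Exact Potential}

Each application of Lemma~\ref{lem:stage} divides the gap by about $\sigma$ and multiplies the frequency by about $\sigma$. The Jacobian changes by the square root of the gap, which explains the exponent in our main result.

\begin{theorem}\label{thm:main}
Let $H$ be any metric on $\R^d$ and let $0<\alpha<1/2$.
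\begin{compactenum}[(a)]
\item $H$ has a global Hessian chart of class $C^{1,\alpha}$.
\item Let $\psi_\star$ be smooth. There is a sequence of such charts $(\phi_j,\psi_j)$ with $\phi_j\to\id$ uniformly and $\psi_j\to\psi_\star$ locally uniformly if and only if $\nabla^2\psi_\star\succeq H$ everywhere.
\end{compactenum}
\end{theorem}

\begin{proof}
Some $\psi_\star$ satisfies $\nabla^2\psi_\star\succeq H$: take $f(|\w|^2)$ with $f$ smooth and convex and $2f'(|\w|^2)\ge|H(\w)|$. So it suffices to prove (b).

\emph{Initialization.} Suppose $\nabla^2\psi_\star\succeq H$. Fix $n$ with $\alpha<\frac{n-2}{2(n+1)}$, then fix $\mu$ as in Lemma~\ref{lem:stage}, and let $\delta_0$ be small. Apply Lemma~\ref{lem:crude} with
\[
g=(1+\delta_0)H,\qquad\bar\psi=(1+\delta_0)\psi_\star+\delta_0|y|^2,\qquad\varepsilon=\delta_0^2,
\]
and call the result $(\Psi_0,\psi_0)$. Put $G_0=\Psi_0^*H$ and $A=G_0^{1/2}$. At the center of each coordinate system, $G_0$ is represented by $I$ and $\|E\|_\sigma\le2\sigma\delta_0^2\le\delta_0/\mu$.

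All remaining conditions in \eqref{eq:g2}--\eqref{eq:g3} involve a derivative, and each derivative carries a factor $r(z)$. They therefore hold once $r$ lies below a suitable positive continuous function. The same is true of the admissibility condition on $A$, and of the bounds $r\le1$ and $10r|A^{-1}|\le1$. Take $r(z)=\int_{|z|}^\infty h(s)e^{-s}\dd s$ with $h$ positive and nonincreasing. Then $r(z)\le h(|z|)$, and for $|x|\le10$,
\[
|r(y)-r(z)|\le10\,h\big((|z|-1)_+\big)\,|A(z)^{-1}|\,r(z).
\]
If $h$ is small enough and decreases fast enough, then $(A,r)$ is admissible and $(G_0,\psi_0)$ is $\delta_0$-good for it.

\emph{Iteration.} Let $\delta_q=\delta_0\mu^{-(n-2)q}$. Repeated use of Lemma~\ref{lem:stage} gives $\Psi_{q+1}=\Psi_q\circ(\id+W_q)$ and $\psi_{q+1}=\psi_q+2p_q$ such that $G_q=\Psi_q^*H$ and $\psi_q$ are $\delta_q$-good for $(A,r/\Lambda^q)$. In the original coordinates, $|W_q|$ and $|p_q|$ are at most $C_\mu\delta_q^{1/2}\Lambda^{-q}$ on all of $\R^d$. Hence, after enlarging $C_\mu$,
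\begin{equation}\label{eq:close}
|\Psi_q-\id|+|\psi_q-\bar\psi|\le C_\mu\delta_0^{1/2}.
\end{equation}

\emph{Convergence.} Fix $R$, and let $B_q$ be the ball about the origin of radius $R+\sum_{k\ge q}\sup|W_k|$. Then $\id+W_q$ maps $B_{q+1}$ into $B_q$. In this paragraph $C$ denotes constants independent of $q$. On $B_0$ we have $|\nabla^kW_q|\le C\delta_q^{1/2}\Lambda^{(k-1)q}$ for $k\le2$. By \eqref{eq:g1}, $\frac12G_0\preceq\Psi_q^*H\preceq2G_0$, which together with \eqref{eq:close} gives $|\nabla\Psi_q|\le C$ on $B_0$. For $M_q=\sup_{B_q}|\nabla^2\Psi_q|$, the chain rule gives
\[
M_{q+1}\le(1+C\delta_q^{1/2})^2M_q+C\delta_q^{1/2}\Lambda^q .
\]
The sequence $\delta_q^{1/2}$ is summable and $\delta_q^{1/2}\Lambda^q$ grows geometrically, so $M_q\le C\delta_q^{1/2}\Lambda^q$. It follows that on $B_{q+1}$,
\[
|\nabla\Psi_{q+1}-\nabla\Psi_q|\le M_q|W_q|+C|\nabla W_q|\le C\delta_q^{1/2}.
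\]
Interpolating between these two bounds, the $C^\alpha$ norm of $\nabla\Psi_{q+1}-\nabla\Psi_q$ on the ball of radius $R$ is at most $C\delta_q^{1/2}\Lambda^{\alpha q}$. This is summable by the choice of $n$.

So $\Psi_q\to\Psi$ locally in $C^{1,\alpha}$ and $\psi_q\to\psi$ uniformly. By \eqref{eq:g3}, $\nabla^2\psi_q\to\Psi^*H$ locally uniformly. Thus $\psi$ is $C^2$ and $\nabla^2\psi=\Psi^*H\succeq\frac12G_0\succ0$. In particular $\nabla\Psi$ is invertible, so $\Psi$ is a diffeomorphism by \eqref{eq:close}, and $\phi=\Psi^{-1}$ is $C^{1,\alpha}$. The potential $\psi$ is strictly convex and at bounded distance from the strongly convex $\bar\psi$. Hence $\nabla\psi$ is bijective, and so a diffeomorphism. Letting $\delta_0\to0$ in \eqref{eq:close} gives the required sequence.

\emph{Necessity.} Let $(\phi_j,\psi_j)$ be such a sequence, and fix $\w,\w'$. Put $y=\phi_j(\w)$, $y'=\phi_j(\w')$ and $u=y-y'$. Since $\phi_j$ is an isometry from $H$ to $\nabla^2\psi_j$, the Cauchy--Schwarz inequality gives
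\[
u^\top\big(\nabla\psi_j(y)-\nabla\psi_j(y')\big)=\int_0^1u^\top\nabla^2\psi_j(y'+tu)\,u\,\dd t\ \ge\ \mathrm{dist}_H(\w,\w')^2 .
\]
When differentiable convex functions converge pointwise to a differentiable one, their gradients converge locally uniformly \citep[Theorem~25.7]{rock}. Hence $(\w-\w')^\top(\nabla\psi_\star(\w)-\nabla\psi_\star(\w'))\ge\mathrm{dist}_H(\w,\w')^2$. Letting $\w'\to\w$ along lines gives $\nabla^2\psi_\star(\w)\succeq H(\w)$.
\end{proof}

\subsection{What Does This Give for Mirror Descent?}

The chart depends only on the geometry, so one potential serves for all objectives and initializations.

\begin{corollary}\label{cor:md}
Let $(\phi,\psi)$ be as in Theorem~\ref{thm:main}(a). Let $\w(t)$, $0\le t\le T$, solve \eqref{eq:gf} for a smooth $F$, and put $\widetilde F=F\circ\phi^{-1}$. Then $\phi(\w(t))$ is a mirror flow of $\widetilde F$ with potential $\psi$. As $\eta\to0$, the iterates \eqref{eq:md} started at $\phi(\w(0))$ satisfy
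\[
\max_{k\eta\le T}\big|\phi^{-1}(\tw^{(k)})-\w(k\eta)\big|=O(\eta^\alpha).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:chart}, the diffeomorphism $V=\nabla\psi\circ\phi$ has Jacobian $\nabla\phi^{-\top}H$. So $\frac{\dd}{\dd t}V(\w)=-\nabla\phi^{-\top}\nabla F(\w)=-\nabla\widetilde F(\phi(\w))$, which is the mirror flow. The map $V^{-1}$ is $C^{1,\alpha}$. Applying it to \eqref{eq:md} shows that $\w^{(k)}=\phi^{-1}(\tw^{(k)})$ obeys
\[
\w^{(k+1)}=\w^{(k)}-\eta H(\w^{(k)})^{-1}\nabla F(\w^{(k)})+O(\eta^{1+\alpha}),
\]
uniformly on a compact neighborhood of the trajectory. Since $H^{-1}\nabla F$ is smooth, the discrete Gronwall inequality gives the bound.
\end{proof}

For example, the cone of positive definite matrices is diffeomorphic to a Euclidean space. So the matrix factorization flow on this cone, the negative example of \citet{gws}, is a mirror flow in suitable parameters. Taking instead $H=I$ in part (b), let $\psi_\star$ be any smooth $1$-strongly convex potential. Then ordinary gradient flow, seen through a reparametrization uniformly close to the identity, is exactly a mirror flow with a potential close to $\psi_\star$.

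The objective $\widetilde F$ need not be convex or twice differentiable, even when $F$ is quadratic. So regret bounds for convex losses, and implicit bias results for linear models, do not transfer to $F$ automatically.

\subsection{Contrast With Prior Constructions}

The existence results for Hessian charts of arbitrary metrics that we know of are local and two-dimensional. They are due to \citet{aa} for analytic metrics, and to \citet{hw} and \citet{bryant} for smooth ones. Those charts are smooth, whereas ours are rough but global and exist in all dimensions. In the opposite direction, \citet{lwla} use Nash's smooth embedding theorem to write any mirror flow as a reparametrized gradient flow with additional parameters.

Our method is the convex integration of \citet{nash} and \citet{kuiper}. Indeed, \eqref{eq:chart} says that $(\phi,\nabla\psi\circ\phi)$ is an isometric immersion into $\R^d\times\R^d$ with its natural indefinite metric, and that this immersion is Lagrangian. Nash's scheme was combined with a symplectic constraint in a different setting by \citet{dl}. For isometric hypersurfaces, Borisov's exponent $1/(1+d+d^2)$ was established by \citet{cds}, and has been improved by \citet{chi} and \citet{inauen}. \citet{kallen} reaches every $\alpha<1$ when the codimension is large.

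In Lemma~\ref{lem:stage}, we remove oscillating errors by symmetric gradients, which is the integration by parts of \citet{chi}. Superposing localized waves at non-resonant frequencies is familiar from fluid mechanics \citep{ds}. What makes our exponent independent of the dimension is the use of nearly orthogonal waves, together with the norm $\|\cdot\|_\sigma$ that they preserve.

\section{Importance of the Regularity}\label{sec:rigid}

The obstructions of \citet{aa} count high-order jets, or use the Gauss equation, which is quadratic in $\nabla^3\psi$. Neither applies directly to a $C^{2,\alpha}$ potential. We use a \emph{linear} constraint on $\nabla^3\psi$, which still makes sense for distributions.

Work on a small ball with a smooth orthonormal coframe $\theta=(\theta^1,\dots,\theta^d)^\top$ for $H$. The Levi-Civita connection is the unique skew matrix $\omega$ of $1$-forms with $\dd\theta=-\omega\wedge\theta$. Its curvature is $\Omega=\dd\omega+\omega\wedge\omega$, with entries $\Omega_{ab}=\sum_{k<l}R_{abkl}\,\theta^k\wedge\theta^l$. We need the following fact about Young's product \citep[Theorems~2.82 and~2.85]{bcd}: for $1/2<\alpha'<1$, multiplication extends to a continuous bilinear map $C^{\alpha'}\times B^{\alpha'-1}_{\infty,\infty}\to B^{\alpha'-1}_{\infty,\infty}$. We use it locally, after multiplying by cutoffs.

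The next lemma rests on the commutator estimate of \citet{cet}. It follows the treatment of isometric immersions in \citet{cds}, \citet{di} and \citet{dp}.

\begin{lemma}\label{lem:codazzi}
Suppose $H$ has a Hessian chart of class $C^{1,\alpha}$ near the ball, with $2/3<\alpha<1$. Then there are distributions $\cub_{abc}$, symmetric in all three indices, such that the matrix of $1$-forms $\cub_{ab}=\sum_c\cub_{abc}\theta^c$ satisfies
\begin{align}
\dd\cub+\omega\wedge\cub+\cub\wedge\omega&=0,\label{eq:codazzi}\\
\Omega\wedge\cub-\cub\wedge\Omega&=0.\label{eq:linear}
\end{align}
Moreover, every column $\kappa$ of $\omega+\cub$ that is smooth satisfies
\begin{equation}\label{eq:column}
\dd\kappa+(\omega+\cub)\wedge\kappa=0.
\end{equation}
\end{lemma}

\begin{proof}
Write $\dd\phi=Q\theta$, where $Q$ is an invertible $C^\alpha$ matrix field. By \eqref{eq:chart}, $\dd(\nabla\psi\circ\phi)=Q^{-\top}\theta$. So $Q\theta$ and $Q^{-\top}\theta$ are closed.

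Let $f_\epsilon=f*\varrho_\epsilon$ denote mollification by an even kernel at scale $\epsilon$. If $f$ is $C^\alpha$ and $P$ is smooth, then with $u=f_\epsilon(\w)$,
\[
\partial\big[P(f)_\epsilon-P(f_\epsilon)\big](\w)=\int\partial\varrho_\epsilon(\w-y)\big[P(f(y))-P(u)-\nabla P(u)(f(y)-u)\big]\dd y=O(\epsilon^{2\alpha-1}).
\]
Apply this with $f=(\w,Q)$. Mollified closed forms are closed, so $\dd(Q_\epsilon\theta)$ and $\dd(Q_\epsilon^{-\top}\theta)$ are $O(\epsilon^{2\alpha-1})$. Split $Q_\epsilon^{-1}\dd Q_\epsilon=\omega^\epsilon+\cub^\epsilon$ into its skew and symmetric parts. Multiplying the two estimates by $Q_\epsilon^{-1}$ and $Q_\epsilon^\top$ gives
\[
(\omega^\epsilon-\omega\pm\cub^\epsilon)\wedge\theta=O(\epsilon^{2\alpha-1}).
\]
The map $X\mapsto X\wedge\theta$ is injective on skew matrices of $1$-forms, by the uniqueness of the Levi-Civita connection. Therefore $\omega^\epsilon-\omega=O(\epsilon^{2\alpha-1})$ and $\cub^\epsilon\wedge\theta\to0$.

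For $1/2<\alpha'<\alpha$ we have $Q_\epsilon^{\pm1}\to Q^{\pm1}$ in $C^{\alpha'}$. By continuity of Young's product, $\cub^\epsilon$ converges in $B^{\alpha'-1}_{\infty,\infty}$ to a symmetric $\cub$ with $Q^{-1}\dd Q=\omega+\cub$ and $\dd Q=Q(\omega+\cub)$. The identity $\cub\wedge\theta=0$ gives symmetry in all three indices.

The form $X=Q_\epsilon^{-1}\dd Q_\epsilon$ satisfies $\dd X+X\wedge X=0$. The symmetric part of this identity is $\dd\cub^\epsilon+\omega^\epsilon\wedge\cub^\epsilon+\cub^\epsilon\wedge\omega^\epsilon=0$. Since $\cub^\epsilon=O(\epsilon^{\alpha-1})$, replacing $\omega^\epsilon$ by $\omega$ costs $O(\epsilon^{3\alpha-2})$, which tends to zero. This proves \eqref{eq:codazzi}, and applying $\dd$ to it gives \eqref{eq:linear}.

Finally, $Q\kappa$ is the differential of a column of $Q$. If $\kappa$ is smooth, then $0=\dd(Q\kappa)=\dd Q\wedge\kappa+Q\,\dd\kappa$. Multiplying by $Q^{-1}$ gives \eqref{eq:column}. The products here associate, because they do for $Q_\epsilon$ and pass to the limit.
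\end{proof}

\begin{theorem}\label{thm:rigid}
Let $\alpha>2/3$.
\begin{compactenum}[(a)]
\item The Heisenberg metric $\dd w_1^2+\dd w_2^2+(\dd w_3+2w_1\dd w_2)^2$ on $\R^3$ has no $C^{1,\alpha}$ Hessian chart on any nonempty open set.
\item For each $d\ge4$ there is a nonzero polynomial $\mathcal P$ on the space of algebraic curvature tensors with the following property. If $\mathcal P(R)\ne0$ at a point, then the metric has no $C^{1,\alpha}$ Hessian chart around that point.
\end{compactenum}
\end{theorem}

\begin{proof}
We may assume $\alpha<1$. Write the left side of \eqref{eq:linear} as $\mathcal L_R\cub$, where $\mathcal L_R$ acts on fully symmetric arrays. Its $(a,b)$ entry is $\sum_s(\Omega_{as}\wedge\cub_{sb}+\Omega_{bs}\wedge\cub_{sa})$. Suppose the curvature is \emph{diagonal}, meaning that $\Omega_{ab}=K_{ab}\,\theta^a\wedge\theta^b$ with $K_{ab}=K_{ba}$. For distinct $a,b,c$, the coefficients of $\theta^a\wedge\theta^b\wedge\theta^c$ in the entries $(a,a)$ and $(a,b)$ of \eqref{eq:linear} then give, respectively,
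\begin{equation}\label{eq:diag}
(K_{ab}-K_{ac})\,\cub_{abc}=0,\qquad(K_{ab}-K_{ac})\,\cub_{bbc}=(K_{ab}-K_{bc})\,\cub_{aac}.
\end{equation}

(a) Take $\theta^1=\dd w_1$, $\theta^2=\dd w_2$ and $\theta^3=\dd w_3+2w_1\dd w_2$. Then $\dd\theta^3=2\theta^1\wedge\theta^2$, and
\[
\omega_{12}=-\theta^3,\qquad\omega_{13}=-\theta^2,\qquad\omega_{23}=\theta^1 .
\]
The curvature is diagonal, with $K_{12}=-3$ and $K_{13}=K_{23}=1$. Suppose a chart exists. By \eqref{eq:diag}, $\cub_{123}=\cub_{133}=\cub_{233}=0$ and $\cub_{113}=\cub_{223}$. So the third column of $\cub$ is $(t\theta^1,t\theta^2,s\theta^3)^\top$ for some distributions $t,s$. The $(3,3)$ entry of \eqref{eq:codazzi} reads
\[
\dd s\wedge\theta^3+(2s-4t)\,\theta^1\wedge\theta^2=0 .
\]
Hence $s=2t$ and $\dd s=k\theta^3$ for some distribution $k$. Applying $\dd$ gives $\dd k\wedge\theta^3+2k\,\theta^1\wedge\theta^2=0$, so $k=0$ and $t$ is constant. The third column of $\omega+\cub$ is therefore the smooth form
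\[
\kappa=(t\theta^1-\theta^2,\ \theta^1+t\theta^2,\ 2t\theta^3)^\top .
\]
In the first row of \eqref{eq:column}, the coefficient of $\theta^1\wedge\theta^3$ is $-t^2+1+2t^2>0$. This is a contradiction.

(b) Let $\mathcal P(R)=\det(\mathcal L_R^\top\mathcal L_R)$. If $\mathcal P(R)\ne0$ at a point, then $\mathcal L_R$ has a smooth left inverse nearby. Given a chart, \eqref{eq:linear} forces $\cub=0$ there. Then \eqref{eq:column} applies to every column and gives $\Omega=0$, contradicting the injectivity of $\mathcal L_R$.

It remains to find one $R$ for which $\mathcal L_R$ is injective. Let $R^0$ be diagonal with generic $K_{ab}$, and let $\cub\in\ker\mathcal L_{R^0}$. By \eqref{eq:diag}, $\cub_{abc}=0$ for distinct indices. Given $a\ne c$, choose two further indices $b,e$. Following the second relation in \eqref{eq:diag} around the cycle $a,b,e$ gives
\[
\cub_{aac}=\frac{(K_{ab}-K_{bc})(K_{be}-K_{ec})(K_{ea}-K_{ac})}{(K_{ab}-K_{ac})(K_{be}-K_{bc})(K_{ea}-K_{ec})}\;\cub_{aac}.
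\]
The ratio is a nonconstant rational function of $K$, so generically $\cub_{aac}=0$. Thus only the entries $\cub_{aaa}$ can be nonzero.

Let $R'$ be an algebraic curvature tensor with $R'_{abkl}\ne0$ for all distinct $a,b,k,l$; a generic one will do. Suppose that $\mathcal L_{R^0+\tau R'}$ has a unit kernel vector for every $\tau\ne0$. The image of this vector under $\mathcal L_{R'}$ lies in the range of $\mathcal L_{R^0}$. Letting $\tau\to0$ along a subsequence, we obtain a unit $\cub^0\in\ker\mathcal L_{R^0}$ and some $\cub^1$ with
\[
\mathcal L_{R'}\cub^0=\mathcal L_{R^0}\cub^1 .
\]
The $(a,b)$ entry on the left is $\Omega'_{ab}\wedge(\cub^0_{bbb}\theta^b-\cub^0_{aaa}\theta^a)$. It vanishes for $a=b$, so the first relation in \eqref{eq:diag} holds for $\cub^1$, and $\cub^1_{abc}=0$ for distinct indices. Now take distinct $a,b,k,l$ and compare the coefficients of $\theta^a\wedge\theta^k\wedge\theta^l$ in the $(a,b)$ entries:
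\[
-R'_{abkl}\,\cub^0_{aaa}=(K_{ak}-K_{al})\,\cub^1_{bkl}=0 .
\]
So $\cub^0=0$, a contradiction.
\end{proof}

Every algebraic curvature tensor occurs at a point of some metric on $\R^d$. Hence Theorem~\ref{thm:main}(a) fails for $\alpha>2/3$ in every dimension $d\ge3$, even locally. Part (a) has a smooth counterpart in the work of \citet{mm}. They found three-manifolds with no isometric Lagrangian immersion into $\mathbb C^3$, a problem whose Gauss equation has the opposite sign.

\section{Summary}

We showed that every Riemannian geometry on $\R^d$ has a potential, a link function and a dual, provided the parametrization is only required to be $C^{1,\alpha}$ with $\alpha<1/2$. For $\alpha>2/3$ and $d\ge3$, some geometries have none. Whether a Riemannian Gradient Flow is ``mirrorless'' therefore depends on how regular the mirror must be. We have not determined what happens for $1/2\le\alpha\le2/3$, and locating the exact threshold remains open.

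\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:stage}}\label{app:stage}

\paragraph{Conventions.}
Estimates are stated in the coordinates centered at an arbitrary point $z$, on $|x|\le2$. Constants $C$ depend only on $d$, $n$ and the order of the derivative involved, while constants $C_\mu$ may also depend on $\mu$. For possibly complex $f$ we write
\[
f=\slow{M}\ \text{ if }|\partial^\beta f|\le CM\text{ for all }\beta,\qquad\quad f=O(M)\ \text{ if }|\partial^\beta f|\le CM\sigma^{|\beta|}\text{ for }|\beta|\le N,
\]
and $f=O_\mu(M)$ if the latter holds with $C_\mu$. Since $\delta$ is chosen last, $O_\mu(\delta^{3/2})$ is $O(\delta\sigma^{-2})$. A symmetric matrix field is \emph{negligible} if its diagonal entries are $O(\delta\sigma^{-1})$ and its other entries are $O(\delta\sigma^{-2})$.

By admissibility, moving the center to another point of $|x|\le10$ is an affine change of coordinates whose linear part is within $C\sigma^{-3}$ of $I$. The weights in $\|\cdot\|_\sigma$ lie between $1$ and $\sigma^2$, so such a change alters $\max_{|\beta|=k}\|\partial^\beta T\|_\sigma$ by a factor of at most $2$, for $k\le N+1$. Hence \eqref{eq:g1}--\eqref{eq:g3} hold on $|x|\le10$ up to a factor $2$, and negligibility can be checked in any nearby coordinate system.

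\paragraph{Step 1: Cells and smoothing.}
Choose a maximal family of centers $z_c$ such that the sets $\{|x|<1/3\}$, each taken in its own coordinates, are disjoint. Whenever two such sets meet, we can compare their coordinates through a common point. By maximality, the sets $\{|x|<3/4\}$ therefore cover $\R^d$. We call $U_c=\{|x|<1\}$ a \emph{cell}. In the coordinates centered at any $z$, a cell meeting $\{|x|\le2\}$ lies in $\{|x|\le5\}$, so by volume there are at most $C$ such cells. Normalizing copies of a fixed bump function gives $\chi_c=\slow1$, compactly supported in $U_c$, with $\sum_c\chi_c^2=1$.

Let $T_zG$ be the Taylor polynomial of $G$ of degree $N$ at $z$, and put $\bar G=\sum_c\chi_c^2\,T_{z_c}G$. By \eqref{eq:g2} and $\mu^N=\sigma^3$, the Taylor remainders are at most $C\delta^{1/2}\sigma^{-2}$ in $C^{N+1}$. So
\begin{equation}\label{eq:smooth}
\|G-\bar G\|_{C^{N+1}}\le C\delta^{1/2}\sigma^{-2}.
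\end{equation}
For a nearby cell, $T_{z_c}G-T_zG$ is a polynomial of degree $N$ obeying the same bound on $U_c$. Hence $\bar G=T_zG+\slow{\delta^{1/2}\sigma^{-2}}$, and therefore
\begin{equation}\label{eq:barG}
\bar G^{\pm1}=I+\slow{\sigma^{-2}},\qquad\partial_s\bar G_{kl}=\slow{\delta^{1/2}\sigma^{2-\#(k,l,s)}}.
\end{equation}
We build $p$ and $W$ only from cutoffs and Taylor polynomials, so no derivatives are lost in the iteration.

\paragraph{Step 2: Waves.}
In the coordinates of a cell $U_c$, let $E_c$ be the Taylor polynomial of $E$ of degree $N-1$ at the center, and put $S=(1-\delta'/\delta)I+E_c/\delta$. By \eqref{eq:g3}, $S_{ii}=1+\slow{1/\mu}$ and $\sigma S_{ij}=\slow{1/\mu}$ for $i\ne j$. For each ordered pair $i\ne j$ and each sign, let $\nu=(c,i,j,\pm)$ and
\[
\xi_\nu=e_i\pm\frac{e_j}{\sigma},\qquad b_\nu=\frac{S_{ii}}{2(d-1)}\pm\frac{\sigma S_{ij}}4\ \ge\ \frac1{4d}.
\]
We call $i$ the \emph{axis} of $\nu$. Summing over the indices $\nu$ of this cell gives $\sum_\nu b_\nu\xi_\nu\xi_\nu^\top=S+\slow{\sigma^{-2}}$. Since $E-E_c=O(\delta\sigma^{-3})$ and $G-I=O(\sigma^{-2})$, on $U_c$ we have
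\begin{equation}\label{eq:mean}
\delta\sum_\nu b_\nu\xi_\nu\xi_\nu^\top=(\delta-\delta')G+E+O(\delta\sigma^{-2}).
\end{equation}

By greedy coloring, choose positive integers $m_\nu\le C$ such that $m_\nu\ne m_{\nu'}$ whenever $\nu\ne\nu'$ and their cells meet or coincide. In the coordinates of its cell, define
\[
p_\nu=\frac{a_\nu}{(m_\nu\sigma)^2}\cos(m_\nu\sigma\,\xi_\nu^\top x),\qquad a_\nu=\chi_c\sqrt{2\delta b_\nu}=\slow{\delta^{1/2}},
\]
and let $p=\sum_\nu p_\nu$, summed over all cells.

Let $\nu$ have axis $i$. In any nearby coordinates, its phase is $m_\nu\sigma x_i$ plus an affine function with gradient at most $C$. We absorb that function into the amplitude. Writing $|J|_i$ for the number of times $i$ occurs in the tuple $J$, we get
\begin{equation}\label{eq:wave}
\partial_Jp_\nu=\re\big(\slow{\delta^{1/2}\sigma^{|J|_i-2}}\,e^{\im m_\nu\sigma x_i}\big).
\end{equation}
Since $|J|_i\le|J|-\#J+1$, this implies
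\begin{equation}\label{eq:pbounds}
\nabla p=O(\delta^{1/2}\sigma^{-1}),\qquad\nabla^2p=O(\delta^{1/2}),\qquad\|\partial^\beta\nabla^3p\|_\sigma\le C\delta^{1/2}\sigma^{1+|\beta|}.
\end{equation}

\paragraph{Step 3: Removing oscillations.}
Write $\mathcal Dv=\nabla v+\nabla v^\top$. Call a symmetric matrix field supported in a cell \emph{removable} if it differs by a negligible field from some $\mathcal Dv$, where $v$ is supported in that cell and $|\partial^\beta v|\le C_\mu\delta$ for all $\beta$. Let $\ell\ne0$ and $\ell'$ be integers bounded by $C$, and let $f$ be compactly supported in the cell. Two kinds of fields are removable.

\begin{compactenum}[(R1)]
\item $\re\big(fe^{\im\sigma(\ell x_i+\ell'x_k)}\big)(e_ie_k^\top+e_ke_i^\top)$, with $k\ne i$ and $f=\slow{\delta/\sigma}$.

Take $v=\re\big(fe^{\im\sigma(\ell x_i+\ell'x_k)}/(\im\sigma\ell)\big)e_k$. The difference from $\mathcal Dv$ is $O(\delta/\sigma)$ in the entry $(k,k)$ and $O(\delta/\sigma^2)$ elsewhere.
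\item $\re\big(fe^{\im\sigma\ell x_i}\big)e_ie_i^\top$, with $f=\slow\delta$.

Take $v=\re\big(fe^{\im\sigma\ell x_i}/(2\im\sigma\ell)\big)e_i$. The difference from $\mathcal Dv$ is $O(\delta/\sigma)$ in the entry $(i,i)$, and its other entries are of the form (R1).
\end{compactenum}

Say that a symmetric field $\re(Be^{\im\sigma\ell x_i})$ has \emph{type $i$} if $B_{kl}=\slow{\delta\sigma^{|(k,l)|_i-2}}$. Such a field is removable: (R2) handles the entry $(i,i)$, (R1) handles the rest of row and column $i$, and all other entries are negligible.

The terms of order $\delta$ that the waves create in the metric are
\[
\mathcal M=\nabla^2p\,\bar G^{-1}\nabla^2p-\Gamma(\bar G^{-1}\nabla p),\qquad\text{where }\ \Gamma(X)_{kl}=\sum_s(\partial_k\bar G_{ls}+\partial_l\bar G_{ks}-\partial_s\bar G_{kl})X_s .
\]
This field is defined independently of the coordinate system. We expand it over waves and pairs of waves, and treat each term in the coordinates of a cell containing its support. By \eqref{eq:barG} and \eqref{eq:wave}, replacing $\bar G^{-1}$ by $I$ costs $O(\delta\sigma^{-2})$. There are four kinds of terms.

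\emph{A wave with itself.} We have $\nabla^2p_\nu=B_1\cos(m_\nu\sigma\xi_\nu^\top x)+B_2\sin(m_\nu\sigma\xi_\nu^\top x)$, where
\[
B_1=-a_\nu\xi_\nu\xi_\nu^\top+\slow{\delta^{1/2}\sigma^{-2}},\qquad B_2=\slow{\delta^{1/2}\sigma^{-1}}.
\]
Since $|\xi_\nu|^2=1+\sigma^{-2}$, the non-oscillating part of $(\nabla^2p_\nu)^2$ is
\[
\tfrac12(B_1^2+B_2^2)=\delta\chi_c^2b_\nu\xi_\nu\xi_\nu^\top+\slow{\delta\sigma^{-2}}.
\]
By \eqref{eq:wave}, the rest has type $i$ with $\ell=2m_\nu$, where $i$ is the axis of $\nu$.

\emph{Two waves with the same axis $i$.} By \eqref{eq:wave}, $\nabla^2p_\nu\nabla^2p_{\nu'}+\nabla^2p_{\nu'}\nabla^2p_\nu$ is a sum of two fields of type $i$, with $\ell=m_\nu\pm m_{\nu'}\ne0$.

\emph{Two waves with axes $i\ne j$.} The product $\partial_{ks}p_\nu\,\partial_{sl}p_{\nu'}$ has phases $\sigma(m_\nu x_i\pm m_{\nu'}x_j)$. The index $s$ cannot equal both $i$ and $j$, so the amplitudes are
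\[
\slow{\delta\sigma^{-3+\mathbf 1[k=i]+\mathbf 1[l=j]}}.
\]
Thus the entries $(i,j)$ and $(j,i)$ of the symmetrized product are covered by (R1), and all other entries are $O(\delta\sigma^{-2})$.

\emph{A wave with axis $i$ and the background.} By \eqref{eq:barG} and \eqref{eq:wave}, the $s$-th summand of $\Gamma(\nabla p_\nu)_{kl}$ has phase $m_\nu\sigma x_i$ and amplitude
\[
\slow{\delta\sigma^{\mathbf 1[s=i]-\#(k,l,s)}}.
\]
If $s\ne i$, or if $i\notin\{k,l\}$, this is $\slow{\delta\sigma^{-\#(k,l)}}$, which is negligible. Otherwise it is $\slow\delta$ in the entry $(i,i)$ and $\slow{\delta/\sigma}$ in the rest of row and column $i$, so it has type $i$.

At most $C$ terms are nonzero at any point. Summing them, and using \eqref{eq:mean} and $\sum_c\chi_c^2=1$, we obtain a smooth covector field $v$ with $|\partial^\beta v|\le C_\mu\delta$ for all $\beta$ and
\begin{equation}\label{eq:M}
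\mathcal M-\mathcal Dv=(\delta-\delta')G+E+\text{negligible}.
\end{equation}

\paragraph{Step 4: The new metric.}
Define $W=\bar G^{-1}(\nabla p-v)$. All derivatives of $p$ and $W$ are at most $C_\mu\delta^{1/2}$, which gives the last claim of the lemma. Moreover $W$ and $\nabla W$ are $O(\delta^{1/2})$, and all derivatives of $\nabla W-\bar G^{-1}\nabla^2p$ are at most $C_\mu\delta$.

By \eqref{eq:g2}, $\|\nabla G\|_{C^{N+1}}\le C_\mu\delta^{1/2}$. So Taylor's formula applied to $G'=(I+\nabla W)^\top G(x+W)(I+\nabla W)$ gives
\[
G'=G+L_WG+\nabla^2p\,\bar G^{-1}\nabla^2p+O_\mu(\delta^{3/2}),\qquad\text{where }\ L_WG=\sum_sW_s\partial_sG+G\nabla W+\nabla W^\top G .
\]
By \eqref{eq:smooth}, $L_W(G-\bar G)=O(\delta\sigma^{-2})$. The product rule gives the identity $L_W\bar G=\mathcal D(\bar GW)-\Gamma(W)$, and hence
\[
L_W\bar G=2\nabla^2p-\mathcal Dv-\Gamma(\bar G^{-1}\nabla p)+O_\mu(\delta^{3/2}).
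\]
Combining these with \eqref{eq:M},
\[
G'=G+2\nabla^2p+(\delta-\delta')G+E+\text{negligible}=\nabla^2\psi'-\delta'G+\text{negligible}.
\]
Since $\delta'(G'-G)=O_\mu(\delta^{3/2})$, the new error $E'=\nabla^2\psi'-(1+\delta')G'$ is negligible.

\paragraph{Step 5: The new pair is good.}
Passing from $r$ to $r/\Lambda$ leaves the values of matrix fields unchanged and divides each derivative by $\Lambda=\sigma\mu$. In the new coordinates, negligibility of $E'$ therefore gives
\[
\|\partial^\beta E'\|_\sigma\le C\delta\sigma^{-1}\mu^{-|\beta|}=\frac C\mu\,\delta'\mu^{-1-|\beta|}\qquad\text{for }|\beta|\le N.
\]
This is \eqref{eq:g3} once $\mu\ge C$.

Next, $G(x+W)-\bar G$ is at most $C_\mu\delta^{1/2}$ in $C^{N+2}$. So for $1\le|\beta|\le N+2$, the chain rule gives, in the old coordinates,
\[
\big|\partial^\beta G'-(\partial^\beta G)(x+W)-2\partial^\beta\nabla^2p\big|\le C_\mu\delta .
\]
With \eqref{eq:g2} and \eqref{eq:pbounds}, this yields $\|\partial^\beta\nabla G'\|_\sigma\le C\delta^{1/2}\sigma^{1+|\beta|}$ for $|\beta|\le N+1$. In the new coordinates the bound becomes $C\delta^{1/2}\mu^{-1-|\beta|}\le(\delta')^{1/2}\sigma\mu^{-|\beta|}$, which is \eqref{eq:g2}.

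Finally, $|G'-G|\le C_\mu\delta^{1/2}\le\delta^{1/3}-(\delta')^{1/3}$ for small $\delta$, which gives \eqref{eq:g1}. \qed

\end{document}
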